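# The Exact Limit of Transformation-Kernel Density Estimation on the Original Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterated transformation-kernel estimation seeks a transformation that makes the transformed density easy to estimate. We determine how much any transformation can do for the original density $f$. Let $f$ be bounded, and let the kernel be a bounded, continuous, symmetric density with finite variance. The infimum of the mean integrated squared error over all nonrandom, absolutely continuous transformations with positive derivative is $\{C(K)\Gamma(f)+o(1)\}n^{-4/5}$. Here $C(K)$ is the usual kernel constant, and $\Gamma(f)$ is given by a convex variational problem. It vanishes exactly when $\int_{\{f>0\}}F^2(1-F)^2=\infty$. Otherwise the optimal transformed density is concave on a bounded interval, so it is never Terrell's beta density. The lower bound persists in probability when the transformation is chosen from the data in a class of pseudo-dimension $o(n^{1/5}/\log n)$. With the Gaussian kernel, this covers any fixed number of Johnson steps. For positive densities with square integrable second derivative, one data-driven estimator attains the bound. For normal data, the largest asymptotic reduction in error lies between 21 and 24 percent.

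KEY WORDS: Brownian bridge; Johnson Family; Lower bound; Mean integrated squared error; Optimal transformation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$. A kernel estimator with a global bandwidth smooths equally everywhere, which suits some densities poorly. One remedy is to smooth the values $Y_i=g(X_i)$ and then change variables back. This gives the transformation-kernel density estimator (TKDE)

$$\hat f_g(x)=n^{-1}\sum_{i=1}^n g'(x)K\{g(x)-g(X_i)\}. \tag{1.1}$$

We absorb the bandwidth into $g$, so that $g(x)=x/h$ gives the ordinary kernel estimator.

Yang and Marron (1999) build $g$ by composing members of the three Johnson Families. Each step is chosen to reduce

$$G(f_Y)=\sigma(f_Y)R(f_Y'')^{1/5},$$

where $f_Y$ is the transformed density, $\sigma$ denotes standard deviation, and $R(\psi)=\int\psi^2$. By Terrell (1990), the minimum of $G$ is $(35/243)^{1/5}\approx0.679$, attained by the beta(4,4) density. However, $G$ measures the error in estimating $f_Y$, while the object of interest is $f$. Iteration makes $g$ more and more flexible, so we ask how small the error in estimating $f$ can be when $g$ is unrestricted.

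The two questions have different answers. The normal density has $G\approx0.733$, which suggests that transformation can gain about 7 percent. We show that on the original scale the best asymptotic gain is between 21 and 24 percent, and that transforming to beta(4,4) does not achieve it.

Our main result is the exact asymptotic minimum for every bounded $f$. Taylor expansion is not available, because $g$ may be rough and may change with $n$. We use instead an exact identity, Lemma 2.1, which recovers the amount of local smoothing from the bias.

The closest earlier result that we know is the $L^1$ theory of Devroye and Györfi (1985, Chapters 5 and 9). The $L^1$ error is invariant under monotone maps, so their lower bound of order $n^{-2/5}$ applies to every fixed transformation. Squared error has no such invariance. Wand, Marron and Ruppert (1991) give its expansion on the original scale for a fixed smooth transformation. Bolancé (2010) uses a beta target and optimizes on the transformed scale. Geenens (2014) stresses that accuracy on that scale need not survive back-transformation. Ruppert and Cline (1994) and Hössjer and Ruppert (1995) obtain faster pointwise rates by transforming with an estimated distribution function. We know of no earlier sharp bound for the integrated squared error over all transformations.

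Section 2 gives the exact limit, the optimal transformation and a data-driven method. Section 3 evaluates the limit. Section 4 extends the lower bound to transformations selected from the data. Section 5 concludes, and the proofs are in the Appendix.

## 2. THE THEORY AND METHOD

We assume the following throughout.

- A1. $K$ is a bounded, continuous, symmetric probability density with variance $\sigma_K^2<\infty$.
- A2. $f$ is bounded.

Let $F$ be the distribution function of $f$. Write $\bar F=1-F$, $S=\{f>0\}$ and $\bar K(z)=\int_z^\infty K$.

A *transformation* is a locally absolutely continuous function $g$ on an open interval $I$, together with a positive Borel version $g'$ of its derivative. Put

$$\xi_g(x,t)=g'(x)K\{g(x)-g(t)\}\quad\text{for }x,t\in I,$$

and $\xi_g=0$ otherwise. We read (1.1) as $\hat f_g(x)=n^{-1}\sum_i\xi_g(x,X_i)$. The interval $I$ need not contain $S$. This allows Johnson Families 1 and 3 to be applied to data with unbounded support. Define

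$$ISE(g)=\int(\hat f_g-f)^2,\qquad MISE(g)=E\,ISE(g).$$

When $R(f'')<\infty$, the ordinary estimator with its optimal bandwidth has error asymptotic to $C(K)R(f'')^{1/5}n^{-4/5}$, where $C(K)=\frac54\{\sigma_KR(K)\}^{4/5}$. Second derivatives are understood as distributions on the whole line.

The functional that replaces $R(f'')^{1/5}$ is built from the covariance of the Brownian bridge. Set

$$B(x,t)=F(x\wedge t)\bar F(x\vee t),\qquad Tb(x)=2\int B(x,t)b(t)\,dt .$$

Let $\mathcal P$ be the cone of nonnegative functions in $L^2(\mathbb R)$ that vanish off $S$. With the convention $\infty^{-1/2}=0$, define

$$\Gamma(f)=\inf_{b\in\mathcal P,\ b\ne0}\left[\left\{\int_S f^2(Tb)^{-1/2}\right\}^4R(b)\right]^{1/5}. \tag{2.1}$$

Optimizing over positive multiples of $b$ gives the equivalent convex problem

$$C(K)\Gamma(f)=\inf_{b\in\mathcal P}J(b),\qquad J(b)=R(b)+\kappa\int_Sf^2(Tb)^{-1/2},\qquad \kappa=\frac{\sigma_KR(K)}{\sqrt2}. \tag{2.2}$$

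**Theorem 2.1** *Under A1 and A2,*

$$\lim_{n\to\infty}n^{4/5}\inf_gMISE(g)=C(K)\Gamma(f),$$

*where the infimum is over all nonrandom transformations. The limit is unchanged if $g$ must map $\mathbb R$ onto $\mathbb R$, in which case $\hat f_g$ is a probability density.*

No smoothness of $f$ is needed, since $g$ may depend on $f$. The form of $J$ is explained by the following finite-sample fact.

**Lemma 2.1** *Let $g$ be a transformation and let $\beta=f-E\hat f_g$. For $x\in I$ put*

$$W(x)=\iint_{s<x<t;\ s,t\in I}\bar K\{g(t)-g(s)\}\,dF(s)\,dF(t).$$

*Then $2W(x)\le T\beta(x)$, with equality if $P(X_1\in I)=1$.*

Informally, let $q=f/g'$ be the height of the transformed density. Where that density is nearly flat, $W\approx\sigma_K^2q^2/4$, and the variance of $\hat f_g$ is about $R(K)f^2/(nq)$. So the bias function determines the variance function. Taking $b=n^{2/5}\beta$ leads to the two terms of $J$.

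The optimal transformation is asymptotically unique.

**Theorem 2.2** *Assume A1, A2 and $\Gamma(f)>0$.*

*(1) $J$ has a unique minimizer $b_*$ in $\mathcal P$. If $n^{4/5}MISE(g_n)\to C(K)\Gamma(f)$ along a sequence of sample sizes, then along that sequence*

$$n^{-1/5}g_n'\to\sigma_Kf\,(2Tb_*)^{-1/2}\quad\text{in }F\text{-probability}.$$

*(2) Let $g_*(x)=\int_{-\infty}^x(Tb_*)^{-1/2}dF$. The density of $g_*(X_1)$ is supported on a bounded interval and is concave there.*

*(3) Let $g$ be a fixed transformation with $P(X_1\in I)=1$ and $R(f_Y'')<\infty$. Then*

$$\liminf_{n\to\infty}n^{4/5}\inf_{h>0}MISE(g/h)>C(K)\Gamma(f).$$

By (3), no fixed transformation with a finite value of $G$ is optimal. This rules out both the beta(4,4) and the normal target. Taking $g(x)=x$ also shows that $\Gamma(f)<R(f'')^{1/5}$ whenever the right side is finite.

We now describe a method that needs no knowledge of $f$. Let $H^2$ be the usual Sobolev space on $\mathbb R$. Fix a countable subset $\mathcal D$ of $C_c^\infty(\mathbb R)$ that is dense in $H^2$. List as $g_1,g_2,\dots$ the maps with $g(0)=0$ and $\log g'\in\mathbb Q+\mathcal D$. Put $m=\lceil n^{9/10}\rceil$ and $n'=n-m$. For $j\le\log n'$, let $\hat f_j$ be the TKDE based on $X_1,\dots,X_{n'}$ and the transformation $(n')^{1/5}g_j$. Choose $\hat\jmath$ to minimize the usual hold-out criterion

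$$R(\hat f_j)-2m^{-1}\sum_{i>n'}\hat f_j(X_i).$$

**Theorem 2.3** *Assume A1. If $f$ is continuous and positive on $\mathbb R$ and $R(f'')<\infty$, then*

$$n^{4/5}E\int(\hat f_{\hat\jmath}-f)^2\to C(K)\Gamma(f).$$

This shows that the bound is attainable from data. We make no claim about the small-sample behavior of the method.

## 3. APPLICATIONS

Problem (2.1) has simple two-sided bounds. Put $\omega(f)=\int_SF^2\bar F^2\,dx$.

**Theorem 3.1** *Under A2,*

$$\frac{(\int f^{5/3})^6}{\omega(f)}\le\Gamma(f)^5\le R(f)\left\{\int_S\frac{f^2}{\sqrt{F\bar F}}\right\}^4<\infty. \tag{3.1}$$

*Moreover, $\Gamma(f)=0$ if and only if $\omega(f)=\infty$. If $f$ has finite variance, then $\sigma(f)\Gamma(f)\ge0.51$.*

Thus nonrandom transformations can improve the global rate $n^{-4/5}$ only for very heavy tails. For example, suppose that $f>0$ on $\mathbb R$ and $P(|X_1|>x)\asymp x^{-\alpha}$. Then the rate can be improved exactly when $\alpha\le1/2$. It cannot be improved for the Cauchy density. The last inequality of the theorem is an original-scale counterpart of Terrell's bound, although we do not claim that $0.51$ is sharp.

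Table 1 gives three examples.

| Density | Lower bound for $\Gamma$ | Upper bound for $\Gamma$ | $R(f'')^{1/5}$ |
|---|---|---|---|
| Standard normal | 0.560 | 0.573 | 0.733 |
| Standard logistic | 0.328 | 0.331 | 0.474 |
| Uniform on $(0,1)$ | 2.46 | 2.50 | $\infty$ |

Table 1: *The best constant with transformation, and the constant without it*

For the normal density, $(\int f^{5/3})^6=(3/5)^3/(2\pi)^2$. Also $6\omega$ is the expected middle spacing in a sample of four, which gives

$$\omega=2\pi^{-1/2}-6\pi^{-3/2}\arctan\sqrt2\approx0.09900.$$

The inequality $4F\bar F\ge\exp(-2x^2/\pi)$ of Pólya (1949) bounds the right side of (3.1) by $\{2\sqrt\pi(\pi-1)^2\}^{-1}$. Hence $\Gamma(f)/R(f'')^{1/5}$ lies between $0.76$ and $0.79$.

For the logistic density, $f=F\bar F$. The two sides of (3.1) are then $6\,\mathrm{Beta}(5/3,5/3)^6$ and $(\pi/8)^4/6$, while $R(f'')=1/42$.

For the uniform density, the upper bound in (3.1) is $\pi^4$. The lower bound $3\pi^6/32$ comes from inequality (A.2) below with $a(x)=\{x(1-x)\}^{-3/2}$, for which $Ta=8\sqrt{x(1-x)}$.

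## 4. THE LIMITS OF ITERATED JOHNSON FAMILIES

A transformation selected from the sample might partly cancel the random error, so it is not covered by Theorem 2.1. We show that such cancellation is negligible unless the class of candidates is very large.

Let $\mathcal G_n$ be a class of transformations indexed by a Borel subset of a Euclidean space, with $\xi_g(x,t)$ jointly Borel in the index and $(x,t)$. Its *pseudo-dimension* is the Vapnik–Chervonenkis dimension of the sets $\{(x,t,r):r<\xi_g(x,t)\}$, $g\in\mathcal G_n$.

**Theorem 4.1** *Assume A1 and A2. Let $\mathcal G_n$ have pseudo-dimension at most $d_n$, where $d_n\ge1$ and $d_n\log n=o(n^{1/5})$. Then for every $\varepsilon>0$,*

$$P\left\{n^{4/5}\inf_{g\in\mathcal G_n}ISE(g)\ge C(K)\Gamma(f)-\varepsilon\right\}\to1. \tag{4.1}$$

The infimum is inside the probability. The bound therefore applies even to a selector that sees both the sample and $f$.

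By a *Johnson step* we mean an increasing affine map followed by the identity or by one of

$$\frac{\log(1+cx)}c,\qquad\frac{\operatorname{arsinh}(cx)}c,\qquad\frac1{2c}\log\frac{1+cx}{1-cx}\qquad(c\ne0).$$

Let $\mathcal J_k$ consist of the compositions of $k$ such steps, taken on their natural domains and divided by an arbitrary bandwidth.

**Corollary 4.1** *Under A1 and A2, (4.1) holds in each of the following cases.*

*(1) $\mathcal G_n=\mathcal J_k$ for a fixed $k$, and $K$ is Gaussian or piecewise polynomial with finitely many pieces.*

*(2) $\mathcal G_n\subset\mathcal J_{k_n}$ with $k_n=o(n^{1/5}/\log^2n)$, and every parameter, including the affine parameters and the bandwidth, ranges over a nonrandom grid of at most $n^A$ points, with $A$ fixed.*

In particular, for normal data and the Gaussian kernel, no fixed number of Johnson steps and no rule for choosing them reduces the asymptotic error by more than 24 percent. We do not assert that Johnson compositions attain the bound.

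## 5. CONCLUSIONS

Under A1 and A2, we have shown the following.

1. The best error of the TKDE over nonrandom transformations is $\{C(K)\Gamma(f)+o(1)\}n^{-4/5}$.
2. Such transformations improve on the rate $n^{-4/5}$ exactly when $\omega(f)=\infty$.
3. When $\omega(f)<\infty$, the optimal target is concave on a bounded interval, and no fixed target with finite $G$ is optimal.
4. Selection from a class of pseudo-dimension $o(n^{1/5}/\log n)$ cannot beat the bound. Hold-out selection attains it for positive densities in $H^2$.

These results concern the estimator (1.1). They do not cover added renormalization or boundary correction, or selection from richer classes using the same sample.

## APPENDIX

Throughout, $N=n^{2/5}$, and $Z$ has density $K$ and is independent of the sample. We use the elementary bounds

$$F(x)\bar F(x)F(t)\bar F(t)\le B(x,t)\le F(t)\bar F(t). \tag{A.1}$$

**Proof of Lemma 2.1.** Let $a(s,t)=\operatorname{sgn}(t-s)\bar K(|g(t)-g(s)|)$ on $I^2$, and let $a=0$ elsewhere. Put $D(s)=\int a(s,t)\,dF(t)$. Since $a$ is antisymmetric,

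$$\int_{s<x}D\,dF=W(x)=-\int_{t>x}D\,dF .$$

Consequently

$$\iint_{s<x<t}\{D(s)-D(t)\}\,dF(s)\,dF(t)=\bar F(x)W(x)+F(x)W(x)=W(x).$$

For $s\in I$, the symmetry of $K$ gives

$$D(s)=P\{X_1\in I,\ g(X_1)+Z\le g(s)\}-P(X_1\in I,\ X_1\le s).$$

Thus $D$ is absolutely continuous on $I$ with $D'=-\beta$. Its limit is nonnegative at the left end of $I$ and nonpositive at the right end. Off $I$ we have $D=0$ and $\beta=f\ge0$.

Hence $D(s)-D(t)\le\int_s^t\beta$ whenever $s<x<t$, with equality if $s,t\in I$. Integrate this over $s$ and $t$. Since $\beta\in L^1$, Fubini's theorem turns the right side into $\int B(x,r)\beta(r)\,dr$. Q.E.D.

**Proof of Theorem 3.1.** We have $Tf=F\bar F$. Taking $b=f$ gives the upper bound, which is finite because $f$ is bounded.

If $\omega=\infty$, some $b\in\mathcal P$ has $\int bF\bar F=\infty$. By (A.1), $Tb=\infty$ almost everywhere on $S$, so $\Gamma=0$.

Suppose that $\omega<\infty$, so that $Tb$ is finite for every $b\in\mathcal P$. Let $a\ge0$ vanish off $S$. Hölder's inequality gives

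$$\int(f^4a)^{1/3}\le\left\{\int_Sf^2(Tb)^{-1/2}\right\}^{2/3}\left(\int a\,Tb\right)^{1/3}.$$

Also $\int a\,Tb=\int b\,Ta\le\{R(b)\int_S(Ta)^2\}^{1/2}$. Therefore

$$\Gamma(f)^5\ge\left\{\int(f^4a)^{1/3}\right\}^6\Big/\int_S(Ta)^2 \tag{A.2}$$

whenever the denominator is finite and positive. The choice $a=f$ gives the lower bound in (3.1).

For the last assertion, we may assume that $f$ has mean $0$ and variance $1/6$, since $\sigma\Gamma$ is invariant under increasing affine maps. Integration by parts and the Cauchy–Schwarz inequality give

$$\omega\le-\int_0^1F^{-1}(u)\{u^2(1-u)^2\}'\,du\le\sigma(f)\sqrt{2/105}.$$

Next we use a standard moment–entropy comparison [see Lutwak, Yang and Zhang (2005)]. The density $f_0=c(1-x^2)_+^{3/2}$, with $c=8/(3\pi)$, has the same two moments as $f$. By convexity,

$$\int(f^{5/3}-f_0^{5/3})\ge\tfrac53\int f_0^{2/3}(f-f_0)\ge\tfrac53c^{2/3}\int(1-x^2)(f-f_0)=0.$$

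Since $\int f_0^{5/3}=c^{5/3}\,5\pi/16$, (3.1) yields

$$(\sigma\Gamma)^5\ge c^{10}(5\pi/16)^6\sqrt{105/2}\,/36>0.51^5 .$$

Q.E.D.

The next lemma is the common step in the lower bounds. For transformations $g_n$ on intervals $I_n$, write

$$\beta_n=f-E\hat f_{g_n},\qquad q_n=f/g_n',\qquad v_n=N^2\operatorname{Var}\hat f_{g_n},\qquad\xi_n(x)=\xi_{g_n}(x,X_1).$$

**Lemma A.1** *Let $\omega(f)<\infty$. Suppose that, along a sequence of sample sizes, $N\beta_n\le b_n+r_n$, where $b_n\in\mathcal P$ converges weakly in $L^2$ to $b$, $r_n\ge0$, and $\int r_n\to0$. Then $b\in\mathcal P$. Along a subsequence, for almost every $x\in S$, we have $x\in I_n$ eventually, and*

$$E\xi_n\to f,\qquad E\xi_n^2\sim\frac{R(K)f^2}{q_n},\qquad v_n\sim\frac{R(K)f^2}{n^{1/5}q_n}, \tag{A.3}$$

$$\liminf v_n\ge\kappa f^2(Tb)^{-1/2}. \tag{A.4}$$

**Proof.** The cone $\mathcal P$ is weakly closed, so $b\in\mathcal P$. Since $\beta_n\le f$,

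$$(\beta_n)_+\le\min(f,b_n/N)+r_n/N.$$

The $b_n$ are bounded in $L^2$ and $f$ is integrable, so $\int(\beta_n)_+\to0$. In particular $P(X_1\notin I_n)\to0$.

Let $\rho_n$ be the subprobability density of $g_n(X_1)$ on the event $\{X_1\in I_n\}$, so that $\rho_n\circ g_n=q_n$. A change of variables gives

$$\|\rho_n-K*\rho_n\|_1=2\int(\rho_n-K*\rho_n)_+\le2\int(\beta_n)_+\to0.$$

We deduce that $\rho_n$ is asymptotically flat, by an argument of Choquet–Deny type. For each $z$ and $j$,

$$\|\rho_n(\cdot+z)-\rho_n\|_1\le2j\|\rho_n-K*\rho_n\|_1+\|K^{*j}(\cdot+z)-K^{*j}\|_1.$$

The standardized convolution powers of a bounded density with finite variance converge uniformly to the normal density [Feller (1971), Section XV.5]. By Scheffé's lemma they also converge in $L^1$. So the last term tends to zero as $j\to\infty$, and the left side tends to zero as $n\to\infty$.

For $x\in S\cap I_n$ put

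$$\lambda_n(x,z)=\frac{\rho_n\{g_n(x)+z\}}{q_n(x)},\qquad\delta_n(x)=\int\psi(z)\,|\lambda_n(x,z)-1|\,dz,$$

where $\psi(z)=K(z)+K(z)^2+\int_{|z|}^\infty\bar K$. This $\psi$ is integrable. By dominated convergence,

$$\int_{I_n}\delta_n\,dF\le\int\psi(z)\,\|\rho_n(\cdot+z)-\rho_n\|_1\,dz\to0 .$$

Pass to a subsequence along which, for almost every $x\in S$, eventually $x\in I_n$ and $\delta_n(x)\to0$. The first two relations in (A.3) now follow from

$$E\xi_n=f\int K\lambda_n\,dz,\qquad E\xi_n^2=\frac{f^2}{q_n}\int K^2\lambda_n\,dz.$$

Nonnegative numbers satisfy $\lambda\lambda'\ge1-|\lambda-1|-|\lambda'-1|$. Also $\int_0^\infty z\bar K(z)\,dz=\sigma_K^2/4$. Hence

$$\frac{W_n(x)}{q_n(x)^2}=\int_0^\infty\!\!\int_0^\infty\bar K(s+t)\lambda_n(x,-s)\lambda_n(x,t)\,ds\,dt\ge\frac{\sigma_K^2}4-\delta_n(x).$$

On the other hand, Lemma 2.1 gives $2NW_n\le Tb_n+\frac12\int r_n$. By (A.1), $B(x,\cdot)\in L^2(S)$, so $Tb_n(x)\to Tb(x)<\infty$. Therefore

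$$\limsup Nq_n^2\le2Tb/\sigma_K^2 .$$

In particular $q_n\to0$, so $(E\xi_n)^2=o(E\xi_n^2)$. This proves the third relation in (A.3). Combining it with the last display proves (A.4). Q.E.D.

**Lemma A.2** *The infimum in (2.2) is unchanged if $b$ is restricted to the form $f\,\gamma(F)$, with $\gamma\in C_c^\infty(0,1)$ nonnegative and nonzero.*

**Proof.** We have $F^{-1}(F(x))=x$ almost everywhere on $S$. So every $b\in\mathcal P$ equals $f\gamma(F)$ for some Borel $\gamma\ge0$. Put

$$p=f\circ F^{-1},\qquad w(u)=2\int_0^1(u\wedge v)(1-u\vee v)\gamma(v)\,dv.$$

Then $p$ is bounded, $Tb=w(F)$, and

$$J(b)=\int_0^1p\gamma^2+\kappa\int_0^1p\,w^{-1/2}. \tag{A.5}$$

When $w$ is finite, it is concave and vanishes at $0$ and $1$. Thus

$$w(u)\ge2w(1/2)\min(u,1-u). \tag{A.6}$$

Let $\gamma\ne0$. First replace it by $\gamma\wedge j$ and let $j\to\infty$. Then approximate a bounded $\gamma$ in $L^2(0,1)$ by nonnegative members of $C_c^\infty(0,1)$. In both steps the first term of (A.5) converges and $w$ converges pointwise. The second term converges by (A.6) and dominated convergence. Q.E.D.

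**Proof of Theorem 2.1.** *Lower bound.* We may assume that $\Gamma>0$, so that $\omega<\infty$. Suppose that $n^{4/5}MISE(g_n)\to L<\infty$ along a subsequence. Put $b_n=N(\beta_n)_+\in\mathcal P$. Then

$$n^{4/5}MISE(g_n)\ge R(b_n)+\int_Sv_n. \tag{A.7}$$

Extract a weak limit $b$ of $b_n$. Lemma A.1, weak lower semicontinuity of $R$, and Fatou's lemma give $L\ge J(b)\ge C(K)\Gamma(f)$.

*Upper bound.* Fix $b$, $\gamma$, $p$ and $w$ as in Lemma A.2, with $\gamma$ smooth and compactly supported. It suffices to construct transformations with $\limsup n^{4/5}MISE\le J(b)$.

Let $\ell=\int_0^1w^{-1/2}<\infty$. Let $U:[0,\ell]\to[0,1]$ be the inverse of $u\mapsto\int_0^uw^{-1/2}$, and put $\rho_0=U'=\sqrt{w(U)}$. Since $w''=-2\gamma$,

$$\rho_0'=w'(U)/2,\qquad-\rho_0''=\gamma(U)\rho_0=:s. \tag{A.8}$$

Thus $\rho_0$ is smooth, is linear near both endpoints, and vanishes at them. The function $s\ge0$ has compact support in $(0,\ell)$.

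We modify $\rho_0$ so that smoothing creates no bias near the endpoints. This is an interval version of the Wiener–Hopf equation studied by Spitzer (1957). Choose $h$ so that $\sigma_K^2h^2/2=1/N$, and write $K_h=K(\cdot/h)/h$. Let $V_j$ be a random walk started at $y\in(0,\ell)$ with steps distributed as $hZ$, and let $\tau$ be its exit time from $(0,\ell)$. Define

$$\rho_h(y)=N^{-1}E\sum_{j<\tau}s(V_j),$$

and put $\rho_h=0$ outside $(0,\ell)$.

We claim that $\rho_h\to\rho_0$ uniformly on $(0,\ell)$. For $\phi\in C_c^\infty(\mathbb R)$, Taylor's formula gives $\phi-K_h*\phi=N^{-1}\{-\phi''+o(1)\}$ uniformly. Optional stopping gives

$$\phi(y)-E\phi(V_{\tau\wedge k})=E\sum_{j<\tau\wedge k}(\phi-K_h*\phi)(V_j). \tag{A.9}$$

Taking $\phi''=-1$ on $[0,\ell]$ shows that $E\tau=O(N)$, uniformly in $y$. For any $\delta>0$, the probability that $V_\tau$ is farther than $\delta$ from $\{0,\ell\}$ is then at most

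$$E\tau\cdot P(h|Z|>\delta)=O(h^{-2})\,o(h^2)=o(1).$$

Now take $\phi=\rho_0$ on $[0,\ell]$. Since $\phi(0)=\phi(\ell)=0$, we have $E\phi(V_\tau)\to0$ uniformly. Letting $k\to\infty$ in (A.9) proves the claim.

The Markov property gives

$$\rho_h-K_h*\rho_h=s/N\ge0\quad\text{on }(0,\ell). \tag{A.10}$$

For small $h$, the walk can reach $\{s>0\}$ from any starting point before exiting, so $\rho_h>0$ on $(0,\ell)$. The continuous function $K_h*\rho_h$ is then positive on $[0,\ell]$. By (A.10), $\rho_h$ is continuous and bounded away from zero on $(0,\ell)$.

Put $c_h=\int\rho_h$, which tends to $1$. Let $y_h$ be the quantile function of $\rho_h/c_h$, so that $y_h\to U^{-1}$ pointwise. Take $g=y_h(F)/h$ on $\mathbb R$. Its derivative is $c_hf/\{h\rho_h(y_h(F))\}$ on $S$ and zero off $S$. Formula (1.1) still makes sense, and we remove the zeros of $g'$ at the end.

By (A.10) and bounded convergence,

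$$N^2\int(f-E\hat f_g)^2=\int_0^1p\,\left\{\frac{s(y_h)}{\rho_h(y_h)}\right\}^2du\to\int_0^1p\gamma^2 .$$

With $(K^2)_h=K^2(\cdot/h)/h$, we also have

$$N^2\int\operatorname{Var}\hat f_g\le\frac{\sigma_K}{\sqrt2}\int_0^1p\,\frac{c_h\{(K^2)_h*\rho_h\}(y_h)}{\rho_h(y_h)^2}\,du.$$

The integrand converges pointwise to $R(K)pw^{-1/2}$. By (A.10) it is at most $\|f\|_\infty\|K\|_\infty\,c_h/\rho_h(y_h)$. The functions $c_h/\rho_h(y_h)=y_h'$ converge pointwise to $w^{-1/2}$, and they and their limit all have integral $\ell$. Generalized dominated convergence and (A.5) now give $\limsup n^{4/5}MISE(g)\le J(b)$.

Finally, for $\delta>0$, the map $g+\delta\operatorname{arsinh}$ is a transformation of $\mathbb R$ onto $\mathbb R$. For fixed $n$ its $MISE$ tends to that of $g$ as $\delta\downarrow0$. This follows by dominated convergence, since $K$ is bounded and continuous, and both $g'$ and $(1+x^2)^{-1/2}$ are in $L^2$. Q.E.D.

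**Proof of Theorem 2.2.** (1) Here $\omega<\infty$, so weak convergence in $\mathcal P$ implies pointwise convergence of $Tb$. By Fatou's lemma, $J$ is weakly sequentially lower semicontinuous. It is also coercive and strictly convex where finite. It therefore has a unique minimizer $b_*$, and $b_*\ne0$. Put $v_*=\kappa f^2(Tb_*)^{-1/2}$.

Apply the lower bound argument to any subsequence of the given sequence. The weak limit found there must be $b_*$. Along a further subsequence, (A.4) and (A.7) give

$$\liminf v_n\ge v_*\ \text{ a.e. on }S,\qquad\limsup\int_Sv_n\le\int_Sv_*.$$

Hence $v_n\to v_*$ in $L^1(S)$. By (A.3), $v_n\sim R(K)f\,n^{-1/5}g_n'$, and (1) follows.

(2) Write $Tb_*=w_*(F)$ as in Lemma A.2. By (A.6), $\int_0^1w_*^{-1/2}<\infty$. As in (A.8), $g_*(X_1)$ has density $\sqrt{w_*(U)}$ on an interval of that length. The derivative of this density is $w_*'(U)/2$, which is nonincreasing.

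(3) Suppose the assertion fails. By Theorem 2.1 and part (1), $g'$ is then proportional to $f(Tb_*)^{-1/2}$ almost everywhere on $S$. By (A.6), for some $c>0$,

$$f_Y(Y)^2\ge c\min\{F_Y(Y),1-F_Y(Y)\}\quad\text{almost surely}.$$

But $f_Y\in H^2$, so $f_Y'$ is continuous and tends to zero at the left end of the support, whether finite or infinite. Therefore

$$f_Y(y)^2=2\int_{-\infty}^yf_Y'\,dF_Y=o\{F_Y(y)\}$$

as $y$ decreases to that endpoint. This is a contradiction. Q.E.D.

For Theorem 4.1 we replace $ISE$ by a smaller loss that concentrates. Let $H_M$ be Huber's function, equal to $u^2$ for $|u|\le M$ and to $2M|u|-M^2$ otherwise. Given $M_n\to\infty$, put

$$\tilde f_g=\min(\hat f_g,2f),\qquad\Psi_n(g)=\int H_{M_n}\{N(f-\tilde f_g)\}\,dx.$$

Then $\Psi_n(g)\le n^{4/5}ISE(g)$.

**Lemma A.3** *If $M_n\to\infty$, then $\liminf_n\inf_gE\Psi_n(g)\ge C(K)\Gamma(f)$.*

**Proof.** We may assume that $\omega<\infty$. Suppose that $E\Psi_n(g_n)\to L<\infty$ along a subsequence. Put

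$$e_n=N(f-\tilde f_{g_n}),\qquad\mu_n=Ee_n,\qquad A_n=\{x:|\mu_n(x)|\le M_n/2\}.$$

Then $\mu_n\ge N\beta_n$, and $\mu_n=0$ off $S$. Jensen's inequality gives $\int H_{M_n}(\mu_n)\le L+o(1)$. This has three consequences:

- $b_n=(\mu_n)_+1_{A_n}$ is bounded in $L^2$;
- $r_n=|\mu_n|1_{A_n^c}$ has integral $O(1/M_n)$;
- $1_{A_n^c}$ and $\mu_n/N$ tend to zero in Lebesgue measure.

Pass to a subsequence along which $b_n\to b$ weakly, the last two limits hold almost everywhere, and Lemma A.1 applies.

For $|\mu|\le M/2$, a comparison of second derivatives shows that $H_M(\mu+u)\ge\mu^2+2\mu u+H_{M/2}(u)$. Hence

$$E\Psi_n(g_n)\ge R(b_n)+\int_{A_n}EH_{M_n/2}(e_n-\mu_n)\,dx.$$

By (A.4) and Fatou's lemma, $L\ge J(b)$ will follow once we prove that, for almost every $x\in S$,

$$\liminf EH_{M_n/2}\{e_n(x)-\mu_n(x)\}\ge\liminf v_n(x). \tag{A.11}$$

Fix an $x$ at which all the almost everywhere statements hold. Take a subsequence realizing the left side of (A.11), which we may assume finite. Then $e_n-\mu_n$ is tight, so $e_n/N\to0$ in probability. Thus $\hat f_{g_n}(x)/f(x)\to1$ in probability.

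This ratio is a sum of $n$ independent copies of $\zeta=\xi_n(x)/\{nf(x)\}$. By (A.3),

$$nE\zeta\to1,\qquad nE\zeta^2\sim\frac{R(K)}{nq_n},\qquad0\le\zeta\le\frac{\|K\|_\infty}{nq_n}.$$

Convergence in probability gives $(Ee^{-\zeta})^n\to e^{-1}$, and hence $nE(\zeta-1+e^{-\zeta})\to0$. Since $z-1+e^{-z}\ge z^2/(2+z)$ for $z\ge0$, it follows that

$$\frac{R(K)}{2nq_n+\|K\|_\infty}\to0.$$

So $nq_n\to\infty$, and Lindeberg's condition holds. The cap at $2f$ is active with probability tending to zero. Therefore $(e_n-N\beta_n)/\sqrt{v_n}$ converges in law to a standard normal variable $\chi$.

Let $0<v<\liminf v_n$ and $a>0$. For large $n$ we have $H_{M_n/2}(\sqrt{v_n}\,u)\ge v\min(u^2,a^2)$ for all $u$. The functions $u\mapsto\min\{(u-c)^2,a^2\}$ are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly in $c$. The left side of (A.11) is therefore at least

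$$v\inf_cE\min\{(\chi-c)^2,a^2\}=v\,E\min(\chi^2,a^2).$$

Let $a\to\infty$, and then let $v\uparrow\liminf v_n$. Q.E.D.

**Proof of Theorem 4.1.** The use of bounded differences follows Devroye (1991). For combinatorial methods in selecting density estimates, see Devroye and Lugosi (2001). We need three published inequalities.

(a) If changing one of $n$ independent arguments changes $\Psi$ by at most $c$, then $P(\Psi\le E\Psi-\delta)\le\exp\{-2\delta^2/(nc^2)\}$ [McDiarmid (1989)].

(b) A class of $[0,A]$-valued functions of pseudo-dimension at most $d$ contains an $\epsilon$-net in $L^1(Q)$ of size at most $e(d+1)(2eA/\epsilon)^d$, for every probability measure $Q$ and $0<\epsilon\le A$ [Haussler (1995)].

(c) Suppose that a class of $[0,A]$-valued functions has an $\epsilon/8$-net of size at most $\mathcal N$ in $L^1(Q)$ for every probability measure $Q$. Then the supremum of the absolute differences between sample means and expectations exceeds $\epsilon$ with probability at most $8\mathcal N\exp\{-n\epsilon^2/(128A^2)\}$ [Györfi et al. (2002), Theorem 9.1].

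Choose $M_n\to\infty$ with $M_n^2d_n\log n=o(n^{1/5})$, and fix $\delta>0$. On $S\times\mathbb R$ put $\eta_g(x,t)=\min\{\xi_g(x,t)/f(x),2n\}$. These functions have pseudo-dimension at most $d_n$, and

$$\tilde f_g(x)=f(x)\min\Big\{n^{-1}\sum_i\eta_g(x,X_i),\,2\Big\}.$$

By (b), they have $1/n$-nets of size $\exp\{O(d_n\log n)\}$ in $L^1(F\times Q)$, uniformly in $Q$. Let $\mathcal G_n^*\subset\mathcal G_n$ index such a net for $Q=F$.

Since $\int\xi_g(x,t)\,dx\le1$, changing one observation changes $\tilde f_g$ by at most $2/n$ in $L^1$. As $H_M$ is $2M$-Lipschitz, $\Psi_n(g)$ changes by at most $4M_nN/n$. By (a),

$$P\{\Psi_n(g)\le E\Psi_n(g)-\delta\}\le\exp\{-\delta^2n^{1/5}/(8M_n^2)\}.$$

A union bound and Lemma A.3 show that, with probability tending to one,

$$\min_{g\in\mathcal G_n^*}\Psi_n(g)\ge C(K)\Gamma(f)-2\delta. \tag{A.12}$$

For $g,g^*\in\mathcal G_n$, define

$$\Delta_{g,g^*}(t)=\int|\eta_g(x,t)-\eta_{g^*}(x,t)|\,dF(x)\in[0,2].$$

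Then

$$|\Psi_n(g)-\Psi_n(g^*)|\le2M_nN\,n^{-1}\sum_i\Delta_{g,g^*}(X_i).$$

Taking pairs from the nets above gives $2/n$-nets for the class $\{\Delta_{g,g^*}\}$ in every $L^1(Q)$, again of size $\exp\{O(d_n\log n)\}$. Apply (c) with $\epsilon=\delta/(M_nN)$. With probability tending to one, all the sample means of the $\Delta_{g,g^*}$ are within $\epsilon$ of their expectations.

Each $g\in\mathcal G_n$ has a $g^*\in\mathcal G_n^*$ with $E\Delta_{g,g^*}(X_1)\le1/n$. On the event just described,

$$\Psi_n(g)\ge\Psi_n(g^*)-2\delta-2M_nN/n .$$

Since $M_nN/n\to0$ and $\delta$ is arbitrary, this and (A.12) prove (4.1). Q.E.D.

**Proof of Corollary 4.1.** In case (1), the sets $\{r<\xi_g(x,t)\}$ are defined by a single first-order formula, with finitely many real parameters, in the real field with exponentiation. That structure is o-minimal [Wilkie (1996)]. Every family so defined in an o-minimal structure has finite Vapnik–Chervonenkis dimension [Laskowski (1992)]. In case (2), the pseudo-dimension is at most $\log_2|\mathcal G_n|=O(k_n\log n)$. Q.E.D.

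**Proof of Theorem 2.3.** Here $f\in H^2$, so $f$ and $f'$ are bounded. The lower bound follows from Theorem 4.1 with sample size $n'$. We prove the upper bound in three steps.

*Step 1: the error of one candidate.* For $\log g'\in\mathbb R+H^2$, put $\theta=1/g'$ and

$$\mathcal A(g)=R(K)\int fg'+\frac{\sigma_K^4}4R\big[\{\theta(\theta f)'\}'\big].$$

This is the original-scale criterion of Wand, Marron and Ruppert (1991), since $\{\theta(\theta f)'\}'=g'f_Y''(g)$.

For each listed $g_j$ we have $f_Y\in H^2$. As $h\to0$,

$$h^{-2}(K_h*f_Y-f_Y)\to\sigma_K^2f_Y''/2\ \text{ in }L^2,\qquad(K^2)_h*f_Y\to R(K)f_Y\ \text{ in }L^1.$$

Changing variables introduces only the bounded weight $g_j'\circ g_j^{-1}$. Hence

$$\limsup n^{4/5}E\|\hat f_j-f\|_2^2\le\mathcal A(g_j). \tag{A.13}$$

*Step 2: $\inf_j\mathcal A(g_j)\le C(K)\Gamma(f)$.* The expansion

$$\{\theta(\theta f)'\}'=\theta^2f''+3\theta\theta'f'+(\theta'^2+\theta\theta'')f$$

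shows that $\mathcal A$ is continuous as a function of $\log g'\in\mathbb R+H^2$. It is therefore enough to bound the infimum over this larger class.

Take $b=f\gamma(F)$ as in Lemma A.2. It has compact support because $f>0$. Let $\psi$ be a smooth density supported in $[1,2]$. For large $L$ put

$$b_L(x)=b(x)-a_-L^{-1}\psi(-x/L)-a_+L^{-1}\psi(x/L),$$

where $a_\pm$ solve $\int b_L\bar F=\int b_LF=0$. As $L\to\infty$, the matrix of this linear system tends to the identity. So $a_-\to\int b\bar F>0$ and $a_+\to\int bF>0$. It follows that $b_L\to b$ in $L^2$ and, by (A.1), that $Tb_L\to Tb$ pointwise.

The two constraints make $Tb_L$ vanish outside $[-2L,2L]$. As a function of $u=F(x)$, it is convex, then concave, then convex, and it vanishes near $u=0$ and $u=1$. Hence $Tb_L\ge0$.

For $\delta>0$ define

$$g'=\sigma_Kf\,\{2(Tb_L+\delta f^2)\}^{-1/2}.$$

Then $\log g'$ is locally in $H^2$ and equals one constant outside $[-2L,2L]$. Using $\{(Tb_L)'/f\}'=-2b_L$, we find

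$$\mathcal A(g)=R(b_L-\delta f'')+\kappa\int f^2(Tb_L+\delta f^2)^{-1/2}.$$

The last integrand is at most $f/\sqrt\delta$. Letting $L\to\infty$ and then $\delta\downarrow0$ gives $\inf\mathcal A\le J(b)$. Lemma A.2 completes this step.

*Step 3: selection.* Fix $j$ and condition on the first $n'$ observations. Consider the unit vectors $(\hat f_i-\hat f_j)/\|\hat f_i-\hat f_j\|_2$ for $i\le\log n'$, omitting zero differences. Let $\Xi$ be the largest absolute deviation of their hold-out means from their expectations. Then

$$E\Xi^2\le\|f\|_\infty(\log n)/m=o(n^{-4/5}).$$

The definition of $\hat\jmath$ gives

$$\|\hat f_{\hat\jmath}-f\|_2^2\le\|\hat f_j-f\|_2^2+2\Xi\,\|\hat f_{\hat\jmath}-\hat f_j\|_2.$$

By the triangle inequality, $\|\hat f_{\hat\jmath}-f\|_2\le\|\hat f_j-f\|_2+2\Xi$. Minkowski's inequality and (A.13) now give

$$\limsup n^{4/5}E\|\hat f_{\hat\jmath}-f\|_2^2\le\mathcal A(g_j).$$

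Take the infimum over $j$ and apply Step 2. Q.E.D.

## References

1. Bolancé, C. (2010), Optimal Inverse Beta(3,3) Transformation in Kernel Density Estimation, *SORT*, 34, 223–238.
2. Devroye, L. (1991), Exponential Inequalities in Nonparametric Estimation, in *Nonparametric Functional Estimation and Related Topics*, Dordrecht: Kluwer, 31–44.
3. Devroye, L. and Györfi, L. (1985), *Nonparametric Density Estimation: The $L_1$ View*, New York: Wiley.
4. Devroye, L. and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, New York: Springer.
5. Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York: Wiley.
6. Geenens, G. (2014), Probit Transformation for Kernel Density Estimation on the Unit Interval, *Journal of the American Statistical Association*, 109, 346–358.
7. Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, New York: Springer.
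8. Haussler, D. (1995), Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik–Chervonenkis Dimension, *Journal of Combinatorial Theory A*, 69, 217–232.
9. Hössjer, O. and Ruppert, D. (1995), Asymptotics for the Transformation Kernel Density Estimator, *The Annals of Statistics*, 23, 1198–1222.
10. Laskowski, M. C. (1992), Vapnik–Chervonenkis Classes of Definable Sets, *Journal of the London Mathematical Society*, 45, 377–384.
11. Lutwak, E., Yang, D. and Zhang, G. (2005), Cramér–Rao and Moment-Entropy Inequalities for Rényi Entropy and Generalized Fisher Information, *IEEE Transactions on Information Theory*, 51, 473–478.
12. McDiarmid, C. (1989), On the Method of Bounded Differences, in *Surveys in Combinatorics*, Cambridge University Press, 148–188.
13. Pólya, G. (1949), Remarks on Computing the Probability Integral in One and Two Dimensions, in *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 63–78.
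14. Ruppert, D. and Cline, D. B. H. (1994), Bias Reduction in Kernel Density Estimation by Smoothed Empirical Transformations, *The Annals of Statistics*, 22, 185–210.
15. Spitzer, F. (1957), The Wiener–Hopf Equation Whose Kernel Is a Probability Density, *Duke Mathematical Journal*, 24, 327–343.
16. Terrell, G. R. (1990), The Maximal Smoothing Principle in Density Estimation, *Journal of the American Statistical Association*, 85, 470–477.
17. Wand, M. P., Marron, J. S. and Ruppert, D. (1991), Transformations in Density Estimation, *Journal of the American Statistical Association*, 86, 343–361.
18. Wilkie, A. J. (1996), Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, *Journal of the American Mathematical Society*, 9, 1051–1094.
19. Yang, L. and Marron, J. S. (1999), Iterated Transformation-Kernel Density Estimation, *Journal of the American Statistical Association*, 94, 580–589 (manuscript dated December 1996).
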